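\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Storage Capacity of the Tilinglike Learning Algorithm\\ with Blocks of Hidden Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tilinglike Learning Algorithm builds a parity machine one hidden perceptron at a time. We ask what it stores if the perceptrons are added $r$ at a time, each block exactly minimizing the training error. For Gaussian inputs and unbiased random targets in the thermodynamic limit, and for every fixed $r\ge2$, we prove that the capacity with $k\to\infty$ hidden units is $(\lfloor r/2\rfloor/r+o(1))\,k\log_2k$. Thus pairs reach one half of the Mitchison--Durbin bound, no fixed block size reaches a larger fraction, and triples reach only one third. The correlations between successive targets are fully taken into account.
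\end{abstract}

\section{Introduction}

A network with $N$ inputs has storage capacity $\alpha_c$ if it can fit up to $\alpha_cN$ random examples. One must distinguish the capacity $\alpha_c^{arch}$ of the architecture, for which suitable weights need only exist, from the capacity $\alpha_c^{alg}$ of a procedure that has to find them. A simple perceptron has $\alpha_c^{arch}=2$~\cite{Cover,Gardner}. For the parity machine, which multiplies the outputs of $k$ hidden perceptrons, Mitchison and Durbin~\cite{MiDu} obtained $\alpha_c^{arch}\le(1+o(1))k\log_2k$. A replica calculation indicates that this bound is attained~\cite{XKO}.

The Tilinglike Learning Algorithm (TLA) of Biehl and Opper~\cite{BiOp} grows such a machine greedily: each new unit is trained to flag the errors of the current network, and is then frozen. West and Saad~\cite{WeSa} studied its capacity by solving replica equations numerically. For error-minimizing units, Buhot and Gordon~\cite{BuGo1,BuGo2} found $0.924\,k\le\alpha_c^{alg}\le2.11\,k\ln k$ by the cavity and replica methods. These works treat the targets of each unit as fresh random variables, although they are produced by the earlier units from the same inputs.

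Freezing every unit at once is the extreme form of greediness, and it is natural to ask how much is gained by looking further ahead. Suppose that $r$ units are trained jointly before being frozen. For $r=k$ this is global optimization, so one might expect the capacity to improve with $r$ and to approach the Mitchison--Durbin bound. We know of no earlier study of this question.

We show that neither expectation holds when $r$ is fixed and $k$ is large. For Gaussian inputs and exact error minimization, the fraction of the bound that is reached is $\lfloor r/2\rfloor/r$. The picture behind this formula is the following. When errors are a minority, a useful block flips few patterns, which forces its hyperplanes to come in nearly coincident pairs. With $\alpha N$ patterns, such a pair carries an information of about $N\ln\alpha$, no more than a single unconstrained hyperplane. An unpaired hyperplane has to stay at the edge of the cloud of patterns, and carries much less.

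The difficulty is that the algorithm manufactures its own targets, for which this picture might fail. We therefore prove two estimates that hold for all targets simultaneously. The main one bounds the number of blocks whose training error is nearly minimal.

Section~\ref{sec.TLA} defines the algorithm. In section~\ref{sec.alpha} the capacity is deduced from the two estimates, which are proved in section~\ref{sec.block}. Section~\ref{sec.concl} concludes.

\section{The Block Tilinglike Learning Algorithm}
\label{sec.TLA}

The training set $\{x_\mu,\tau_\mu\}$ has $P=\alpha N$ patterns (we ignore the rounding of $\alpha N$). The inputs $x_\mu$ are independent standard Gaussian vectors in $\R^N$, and $\tau_\mu=\pm1$. The targets are \emph{random with bias $\varepsilon$} if they are independent of each other and of the inputs, and equal $-1$ with probability $\varepsilon$. They are unbiased if $\varepsilon=1/2$.

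A \emph{block} consists of $r$ perceptrons with unit weight vectors $J_a$ and thresholds $\theta_a$, no pattern lying on their hyperplanes. Its output is
\[
\sigma_\mu=\prod_{a=1}^r{\rm sign}(J_a\cdot x_\mu-\theta_a).
\]
The first block has targets $\tau^1_\mu=\tau_\mu$. Block $i$ minimizes the number of patterns with $\sigma^i_\mu\ne\tau^i_\mu$, and passes the targets $\tau^{i+1}_\mu=\tau^i_\mu\sigma^i_\mu$ to the next one. The algorithm stops when all these targets equal $+1$. The product of the $k=ri$ hidden units then equals $\tau_\mu$ on every pattern. The case $r=1$ is the TLA with the Gardner--Derrida cost at zero stability.

It is convenient to work with sets of patterns. Let $\cH_r$ be the family of sets $D=\{\mu:\sigma_\mu=-1\}$ produced by blocks. Its members are the symmetric differences of $r$ sets cut out by halfspaces, and it is closed under complements. For any set $S$ define the \emph{gain}
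\[
\Gamma_S(D)=|S|-|S\triangle D|=\sum_{\mu\in D}s_\mu,\qquad G(S)=\max_{D\in\cH_r}\Gamma_S(D),
\]
where $s_\mu=1$ on $S$ and $s_\mu=-1$ elsewhere. A \emph{run} is a sequence
\[
S_0=\{\mu:\tau_\mu=-1\},\qquad S_i=S_{i-1}\triangle D_i,\qquad D_i\in\cH_r,\quad\Gamma_{S_{i-1}}(D_i)=G(S_{i-1}).
\]
Ties may be broken in any way, and $S_i=\emptyset$ once the algorithm has stopped. The training error after $i$ blocks is $\varepsilon_i=|S_i|/P$.

We write
\[
j=\lfloor r/2\rfloor,\qquad \ell=\ln\alpha,\qquad h(y)=-y\ln y-(1-y)\ln(1-y).
\]
Positive constants $c,C,c_0,C_1$ depend only on $r$. Throughout, $\alpha$ is fixed and larger than a constant $\alpha_0(r)$. ``With high probability'' (w.h.p.) refers to the limit $N\to\infty$.

\section{Storage Capacity}
\label{sec.alpha}

Each block lowers the entropy $h(\varepsilon_i)$ of the errors by about $j\ell/\alpha$ on average, in the following sense.

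\begin{theorem}\label{thm}
Fix $r\ge2$. There is a constant $C$ such that, for every fixed $\alpha\ge\alpha_0(r)$ and with $\eta=C\ln\ell/\ell$, the following hold w.h.p.

(a) For every choice of targets, even one depending on the inputs, every run satisfies
\[
h(\varepsilon_i)\le\max\{h(\varepsilon_0)-ij\ell/\alpha,\,0\}+\eta\quad\text{for all }i,
\]
and stops after at most $(h(\varepsilon_0)+\eta)\,\alpha/(j\ell)$ blocks.

(b) For random targets with a fixed bias $\varepsilon\in(0,1/2]$, every run satisfies
\[
h(\varepsilon_i)\ge h(\varepsilon)-ij\ell/\alpha-\eta\quad\text{for all }i.
\]
\end{theorem}

For unbiased targets the number of hidden units is therefore, w.h.p.,
\begin{equation}
k(\alpha)=\frac{r}{\lfloor r/2\rfloor}\,\frac{\alpha}{\log_2\alpha}\left[1+O\!\left(\frac{\ln\ln\alpha}{\ln\alpha}\right)\right],
\end{equation}
and to this accuracy no targets require more. Let $\alpha_c^{alg}(k,r)$ be the supremum of the $\alpha$ for which w.h.p.\ at most $k$ units are used on unbiased targets. Inversion gives, for fixed $r\ge2$ and $k\to\infty$,
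\begin{equation}\label{capacity}
\alpha_c^{alg}(k,r)=\left(\frac{\lfloor r/2\rfloor}{r}+o(1)\right)k\log_2k .
\end{equation}

The theorem rests on two properties of a single block.

\begin{proposition}\label{prop.gain}
W.h.p., for every $S$ with $y=|S|/P\in[\ell^{-2},\frac12-\ell^{-1}]$ there is $D\in\cH_2$ with
\[
\Gamma_S(D)\ge N(\ell-13\ln\ell)/h'(y).
\]
\end{proposition}

\begin{proposition}\label{prop.few}
Fix $r\ge1$. W.h.p., for every $S$ and every $g\ge1$,
\[
\#\{D\in\cH_r:\Gamma_S(D)\ge G(S)-gN\}\le\big[\alpha^{j}(g\ell)^C\big]^N.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm}]
(a) Since $\cH_r$ is closed under complements, we may assume $\varepsilon_0\le1/2$. Put $y_*=\lfloor P(\frac12-\ell^{-1})\rfloor/P$ and
\[
\tilde h(y)=\int_0^yh'(\min\{u,y_*\})\,du .
\]
This function is increasing and concave, and $0\le\tilde h-h\le C\ell^{-2}$ on $[0,\frac12]$.

The gain $\Gamma_S(D)$ increases with $S$. So if $|S|>y_*P$, we may apply Proposition~\ref{prop.gain} to a subset of size $y_*P$. By concavity, whenever $\ell^{-2}\le|S|/P\le\frac12$, some pair of units lowers $\tilde h(|S|/P)$ by at least $(\ell-13\ln\ell)/\alpha$. A block can imitate $j$ successive pairs, a leftover unit being made constant. Hence, as long as $\varepsilon_i\ge\ell^{-2}$,
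\[
0\le\tilde h(\varepsilon_i)\le\tilde h(\varepsilon_0)-ij(\ell-13\ln\ell)/\alpha .
\]
Since $h(\ell^{-2})\le\eta$, this gives the first claim. It also shows that the error falls below $\ell^{-2}$ within $(h(\varepsilon_0)+\eta/2)\alpha/(j\ell)$ blocks.

The last errors are removed as in Baum's construction~\cite{Baum}. By general position, any set of at most $N$ patterns lies on a hyperplane that contains no other pattern. A thin slab around this hyperplane isolates the set, so $G(S)\ge\min\{|S|,N\}$. At most $\alpha\ell^{-2}+1$ further blocks are needed.

(b) We count runs backwards. Write $G(S_{a-1})=g_aN$, so that $\sum_ag_a\le\alpha$. Applying $D_a$ a second time undoes its gain:
\[
\Gamma_{S_a}(D_a)=-g_aN=G(S_a)-(g_a+g_{a+1})N .
\]
Thus $D_a$ is nearly optimal for the targets \emph{that it produces}. Given $S_a$ and the gains, Proposition~\ref{prop.few} with $g=1+g_a+g_{a+1}$ bounds the number of possibilities for $D_a$, and hence for $S_{a-1}$. We multiply these bounds, use the arithmetic--geometric mean inequality, and sum over the gains. The number of $S_0$ from which some run reaches a given $S_i$, with $i\ge1$, is at most
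\begin{equation}\label{back}
(P+1)^{i+1}\big[\alpha^j\ell^C(1+2\alpha/i)^C\big]^{Ni}.
\end{equation}

The claim is trivial for $i>\alpha/\ell$, and for $i=0$ it is the law of large numbers. For $1\le i\le\alpha/\ell$, the expression (\ref{back}) is at most $\exp(Nij\ell+P\eta/3)$ if the constant in $\eta$ is large, because $i\ln(1+2\alpha/i)$ increases with $i$. For any $u$, at most $(P+1)e^{Pu}$ sets have $h(|S|/P)\le u$. Hence at most $e^{P(h(\varepsilon)-\eta/2)}$ sets $S_0$ admit a run violating (b). W.h.p.\ the random $S_0$ is one of the sets of individual probability $e^{-P(h(\varepsilon)+o(1))}$. The claim follows.
\end{proof}

The count (\ref{back}) is also valid for $r=1$, where $j=0$. It then shows that unbiased targets need w.h.p.\ at least $c\alpha/\ln\ln\alpha$ units. So (\ref{capacity}) extends to the ordinary TLA, with the fraction $0$.

\section{Results for a single block}
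\label{sec.block}

Let $X$ be the $P\times N$ matrix with rows $x_\mu$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $Z$ denotes a standard Gaussian variable or vector, $\gamma$ and $Q$ are the one-dimensional Gaussian density and upper tail, and $\omega$ is the Gaussian measure on $\R^N$.

Halfspaces cut out at most $2(en/N)^N$ subsets of $n\ge N$ points~\cite{Cover}. There are at most $e^{2N}$ sets of at most $\lceil N/\ell\rceil$ patterns. We also use two facts that hold w.h.p.

\begin{itemize}
\item[(F1)] $\|X\|\le3\sqrt P$, and for every unit vector $v$ fewer than $N/\ell$ patterns have $|v\cdot x_\mu|>6\sqrt\ell$.
\item[(F2)] Every Boolean combination $A$ of at most $2r$ halfspaces contains between $\frac12P\omega(A)-CN\ell$ and $2P\omega(A)+CN\ell$ patterns.
\end{itemize}

For (F1), recall that an $n\times N$ Gaussian matrix has norm above $\sqrt n+\sqrt N+t$ with probability at most $e^{-t^2/2}$. So w.h.p.\ all submatrices with $\lceil N/\ell\rceil$ rows have norm at most $5\sqrt N$.

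Fact (F2) follows from the relative Vapnik--Chervonenkis inequalities~\cite[Theorem 5.1]{BBL}. They state that, if a class of regions cuts out at most $e^{u}$ subsets of any $2P$ points, then with probability at least $1-8e^{-u}$ the empirical measure $\hat\omega$ satisfies $|\hat\omega-\omega|^2\le8u\max\{\omega,\hat\omega\}/P$ on the whole class. Here $u=CN\ell$.

\subsection{A second moment method for all targets}

To take a union bound over all targets we need very small failure probabilities. The next lemma provides them. It combines the second moment method with concentration, following Frieze~\cite{Frieze}. It also uses Subag's observation~\cite{Subag} that many nearly orthogonal replicas concentrate better than a single one.

A \emph{frame} is an $N\times d$ matrix $U$ with $U^TU=I$. We shall take $d=1$ or $d=r$.

\begin{lemma}\label{lem.plant}
Fix $\alpha,d,\Lambda,K$. For every small enough $t_0>0$ and all large $N$, the following holds. Consider the following nonrandom data: a set $T$ of patterns; for $\mu\in T$, $\Lambda$-Lipschitz functions $\phi_\mu:\R^d\to[-1,1]$ and functions $f_\mu:\R^d\to[0,\Lambda]$ with $\E f_\mu(Z)=1$; and a probability measure $\pi$ on frames. Put $\mathcal I=\sum_T\E[f_\mu\ln f_\mu(Z)]$. Assume that $\pi(|U^Tv|\ge t_0)\le1/N$ for every unit vector $v$, and that
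\begin{equation}\label{second}
\iint\min\Big\{\prod_{\mu\in T}\E\big[f_\mu(U^Tx_\mu)f_\mu(U'^Tx_\mu)\big],\ e^{\mathcal I+N}\Big\}\,d\pi(U)\,d\pi(U')\le e^{t_0N}.
\end{equation}
Then, with probability at least $1-e^{-KN}$, some $U$ in the support of $\pi$ satisfies
\[
\sum_{\mu\in T}\phi_\mu(U^Tx_\mu)\ge\sum_{\mu\in T}\E[f_\mu(Z)\phi_\mu(Z)]-N/\ell .
\]
\end{lemma}

\begin{proof}
Keep only the rows of $X$ in $T$. Call the last two sums $\Phi_X(U)$ and $\bar\Phi$. We choose a large integer $M$ first and $t_0$ afterwards. Implied constants may depend on $\alpha,d,\Lambda,M$, but not on $t_0$ or $N$.

Call two frames nearly orthogonal if $\|U^TU'\|_F\le\sqrt d\,t_0$. For $i\le M$, let $V_i(X)$ be the maximum of $\sum_{a\le i}\Phi_X(U_a)$ over pairwise nearly orthogonal $U_1,\dots,U_i$ in the support of $\pi$, and let $V_0=0$. Such tuples exist by the first assumption. If $M\sqrt d\,t_0\le1$, the matrix $(U_1,\dots,U_i)$ has squared norm at most $2$. So $V_i$ is $\Lambda\sqrt{2MP}$-Lipschitz for $\|\cdot\|_F$, and Gaussian concentration gives
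\begin{equation}\label{conc}
\Prob(|V_i-\E V_i|\ge u)\le2e^{-u^2/(4\Lambda^2MP)} .
\end{equation}

Independently of $X$, draw $U$ from $\pi$ and a matrix $Y$ with independent rows, row $\mu$ having density $f_\mu$ relative to the Gaussian law. Set $X'=X+(Y-XU)U^T$. Given $U$, the law of $X'$ has density $\Pi_U=\prod_Tf_\mu(U^Tx_\mu)$ relative to that of $X$. By Chebyshev's inequality and (\ref{conc}), with probability $1-o(1)$,
\begin{gather*}
\Phi_{X'}(U)\ge\bar\Phi-t_0N,\qquad \Pi_U(X')\le e^{\mathcal I+N},\\
\|Y-XU\|_F=O(\sqrt N),\qquad V_{i-1}(X)\ge\E V_{i-1}-t_0N .
\end{gather*}
With probability $1-o(1)$, $U$ is also nearly orthogonal to each member $U_a$ of a tuple attaining $V_{i-1}(X)$, since that tuple is independent of $U$. In that case
\[
|\Phi_{X'}(U_a)-\Phi_X(U_a)|\le\Lambda\sqrt P\,\|(Y-XU)U^TU_a\|_F=O(t_0N).
\]
Adding $U$ to the tuple shows that $X'$ lies in the set $\mathcal E=\{V_i\ge\E V_{i-1}+\bar\Phi-O(t_0N)\}$.

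Let $\bar\Pi=\int\Pi_U\mathbf 1\{\Pi_U\le e^{\mathcal I+N}\}\,d\pi(U)$. We have shown that $\E[\bar\Pi(X)\mathbf 1_{\mathcal E}(X)]\ge1/2$, and (\ref{second}) gives $\E\bar\Pi(X)^2\le e^{t_0N}$. By Cauchy--Schwarz, $\Prob(X\in\mathcal E)\ge e^{-t_0N}/4$. Comparing with (\ref{conc}),
\[
\E V_i\ge\E V_{i-1}+\bar\Phi-O(\sqrt{t_0}\,N).
\]
For small $t_0$ we obtain $\E V_M\ge M(\bar\Phi-N/(2\ell))$. The maximum of $\Phi_X$ on the support is at least $V_M/M$. By (\ref{conc}) the conclusion fails with probability at most $2\exp(-MN/(16\Lambda^2\alpha\ell^2))$, which is below $e^{-KN}$ for large $M$.
\end{proof}

\subsection{Thin slabs}

We prove Proposition~\ref{prop.gain} with a slab centred at the origin. Such slabs were used for lossy compression in~\cite{HKN}, and their symmetry is known to help the second moment method~\cite{APZ}.

Fix $S$, and set
\[
\lambda=\frac{1-y}{y}=e^{h'(y)}\le\ell^2,\qquad L=\ell-12\ln\ell,\qquad p=\frac{L}{\alpha(1-2y)\ln\lambda}\le\frac{\ell^3}{\alpha}.
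\]
Let $A$ be the symmetric interval with $\Prob(Z\in A)=p$. Define
\[
\chi=\frac{\mathbf 1_A-p}{1-p},\qquad f_\mu=1+(\lambda^{s_\mu}-1)\chi .
\]
Then $f_\mu=\lambda^{s_\mu}$ on $A$, and $|f_\mu-1|\le2\lambda p$ elsewhere. Since $y\lambda=1-y$,
\begin{equation}\label{slabgain}
\sum_\mu s_\mu\E[f_\mu\mathbf 1_A]=Pp(1-2y)=NL/\ln\lambda .
\end{equation}
Write $\E f\ln f=\E[f\ln f-f+1]$, and bound the last integrand by $(f-1)^2$ outside $A$. This gives
\[
\mathcal I\le Pp(1-2y)\ln\lambda+4P\lambda^2p^2\le N(L+1).
\]

Take $d=1$ and $\pi$ uniform on the sphere. The overlap $\rho=U\cdot U'$ has density at most $\sqrt N(1-\rho^2)^{(N-3)/2}$. Define $\rho_*>0$ by $\sqrt{1-\rho_*^2}=\ell^{11}/\alpha$. The overlaps $|\rho|>\rho_*$ contribute at most $2\sqrt N(\ell^{11}/\alpha)^{N-3}e^{N(L+2)}=o(1)$ to (\ref{second}).

Let $Z_\rho$ be a standard Gaussian with correlation $\rho$ with $Z$. Since $\chi$ is even and centred, its Hermite expansion starts at degree two. So for $|\rho|\le\rho_*$,
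\[
\E[\chi(Z)\chi(Z_\rho)]\le\frac{\rho^2}{\rho_*^2}\,\E[\chi(Z)\chi(Z_{\rho_*})]\le\frac{C\rho^2p^2}{\sqrt{1-\rho_*^2}} .
\]
The last step bounds the conditional density of $Z_{\rho_*}$ given $Z$. The product in (\ref{second}) is therefore at most $e^{CN\rho^2/\ell}\le e^{N\rho^2/4}$, whose integral is bounded. Both assumptions of Lemma~\ref{lem.plant} hold.

Choose $\alpha^2$-Lipschitz functions $\phi_\mu\le s_\mu\mathbf 1_A$ that equal $s_\mu\mathbf 1_A$ outside a set of length $2\alpha^{-2}$. This lowers (\ref{slabgain}) by less than $N/\ell$. Apply Lemma~\ref{lem.plant} with $K=\alpha$, and take a union bound over the at most $2^P$ sets $S$. W.h.p.\ each of them admits a slab $\{U\cdot x\in A\}$ with gain at least $NL/\ln\lambda-2N/\ell\ge N(L-1)/\ln\lambda$. This proves Proposition~\ref{prop.gain}. \qed

\subsection{Blocks with almost the same outputs}

The next lemma is the origin of the number $\lfloor r/2\rfloor$.

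\begin{lemma}\label{lem.local}
Assume (F1) and (F2). For every $D_0\in\cH_r$ and $g\ge1$, at most $[\alpha^j(g\ell)^C]^N$ sets $D\in\cH_r$ satisfy $|D\triangle D_0|\le gN$.
\end{lemma}

\begin{proof}
\emph{Step 1: every hyperplane is remote or has a partner.} Take at most $2r$ halfspaces whose symmetric difference contains at most $gN$ patterns. By (F2) its measure is at most $p=Cg\ell/\alpha$, where $p\ge1/\alpha$. Let $A_0=\{J\cdot x>\theta\}$ be one of them. Call it \emph{remote} if $\gamma(\theta)\le p\ell^2$. In that case $A_0$ or its complement has measure at most $2p\ell^2$, and so contains at most $Cg\ell^3N$ patterns.

Suppose that $A_0$ is not remote. Then $|\theta|\le\sqrt{2\ell}$, so the density of $u=J\cdot x-\theta$ is within a constant factor of $\gamma(\theta)$ on $|u|\le1/\ell$. Each other hyperplane is either parallel to $J$, or a graph $u=b\,v\cdot x+b'$ with $v\perp J$ a unit vector. Let $w$ be the minimum of $1/\ell$ and of the numbers $|b|+|b'|$.

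We have $\Prob(|bZ+b'|<t(|b|+|b'|))\le Ct$ for all $t>0$. Consider the line parallel to $J$ through a Gaussian point. With probability at least $1/2$, its segment $|u|<cw$ meets no other hyperplane, and then one half of this segment lies in the symmetric difference. Hence $p\ge cw\gamma(\theta)$, that is, $w\le Cp/\gamma(\theta)<1/\ell$. So one of the graphs has $|b|+|b'|\le Cp/\gamma(\theta)$.

By (F1), the corresponding halfspace or its complement agrees with $A_0$ outside the slab
\begin{equation}\label{slab}
|J\cdot x-\theta|\le p\ell/\gamma(\theta),
\end{equation}
apart from fewer than $N/\ell$ exceptional patterns. The half-width of this slab is below $1/\ell$. Its measure is thus at most $Cp\ell$, and it contains at most $Cg\ell^2N$ patterns.

\emph{Step 2: at most $(g\ell)^{CN}$ sets $H\in\cH_1$ lie within distance $gN$ of a given $H_0\in\cH_1$.} First let $H_0=\emptyset$. If $p\ge1/2$, the total count $2(e\alpha)^N$ suffices. Otherwise $H$ is cut out by $\{J\cdot x>\theta\}$ with $\theta\ge\theta_*=Q^{-1}(p)\in[0,\sqrt{2\ell}]$. Approximate $J$ by a point $J_0$ of a $1/\ell$-net of the sphere, of size at most $(3\ell)^N$. By (F1), all but $N/\ell$ patterns of $H$ lie in $\{J_0\cdot x>\theta_*-6/\sqrt\ell\}$. This region has measure at most $Cp$, and so contains at most $Cg\ell N$ patterns. The set $H$ is determined by $J_0$, its restriction to these patterns, and the exceptional ones. Cover's bound gives the claim.

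For general $H_0$, fix a halfspace $A_0$ that cuts it out. If $A_0$ is remote, then $H$ or its complement has at most $Cg\ell^3N$ elements, and the previous count applies. Otherwise, by Step 1, $H$ is determined by a sign, its restriction to the fixed slab (\ref{slab}), and the exceptional patterns. Cover's bound again gives the claim.

\emph{Step 3.} Fix a representation of $D_0$ by $r$ members of $\cH_1$, and take one of $D$. Form a graph whose $2r+1$ vertices are these sets and $\emptyset$. Join two vertices if, up to complement, they differ in at most $Cg\ell^3N$ patterns. By Step 1 no vertex belonging to $D$ is isolated. So at most $j$ components consist only of vertices of $D$.

Choose a spanning forest, in one of $O(1)$ ways. Each component of that kind needs a root, chosen in at most $2(e\alpha)^N$ ways. Every other vertex of $D$ has at most $(g\ell)^{CN}$ choices given its parent, by Step 2.
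\end{proof}

\subsection{Nearly optimal blocks}

To prove Proposition~\ref{prop.few}, we show that a large part of the nearly optimal blocks have almost the same outputs. The reason is that a spread-out family of good blocks leaves enough freedom to find a much better one.

From now on frames have $r$ columns, and $\delta=\alpha^{-2}$. Given $t_0>0$, a probability measure $\pi$ on frames is \emph{diffuse} if
\begin{equation}\label{diffuse}
\pi(|U^Tv|\ge t)\le e^{-Nt^2/(10\ell)}\qquad\text{for all unit vectors $v$ and all }t\ge t_0 .
\end{equation}
It is \emph{half-diffuse} if this holds with $20$ in place of $10$. For large $N$, conditioning a diffuse measure on an event of probability bounded below gives a half-diffuse one.

Any family of weights has a large part that consists of a common centre plus diffuse displacements. The extremal choice in the proof is analogous to the choice of a spread subfamily in~\cite{ALWZ}.

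\begin{lemma}\label{lem.pin}
Fix $t_0>0$ and let $N$ be large. Every finite nonempty family $\mathcal W$ of $N\times r$ matrices with unit columns, repetitions allowed, has a subfamily $\mathcal W'$ with $|\mathcal W'|\ge e^{-CN}|\mathcal W|$ and the following property. There are an $N\times r$ matrix $m$ and a symmetric $r\times r$ matrix $B\succeq\delta I$, both of norm at most $\alpha^{2r}$, and a random pair $(W,U)$, such that $W$ is uniform on $\mathcal W'$, $U$ is a frame with a diffuse law, and always $\|W-m-UB\|\le2\delta$.
\end{lemma}

\begin{proof}
We may assume $t_0\le\alpha^{-2r-2}$. For $\Sigma\succeq\delta^2I$ let
\[
\mathcal B(m,\Sigma)=\{W\in\mathcal W:(W-m)^T(W-m)+\delta^2I\preceq\Sigma\},
\]
and give $(m,\Sigma)$ the score $|\mathcal B(m,\Sigma)|(\det\Sigma)^{-N/\ell}$. Choose a pair whose score is at least half the supremum, and put $\mathcal B=\mathcal B(m,\Sigma)$ and $B=\Sigma^{1/2}$. Comparison with $\mathcal B(0,(r+1)I)=\mathcal W$ gives $|\mathcal B|\ge e^{-CN}|\mathcal W|$ and $\det\Sigma\le2(r+1)^r$. Since $\Sigma\succeq\delta^2I$, we get $\|B\|\le C\alpha^{2r-2}$, and then $\|m\|\le\sqrt r+\|B\|\le\alpha^{2r}$.

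Fix a unit vector $v$. For $W\in\mathcal B$ define
\[
U_0=(W-m)B^{-1},\qquad F=U_0^TU_0+\delta^2\Sigma^{-1}\preceq I,\qquad w=U_0^Tv,
\]
and call $\tr(I-F)+|w|^2$ the \emph{defect} of $W$. Put $\zeta=t_0^2/(24r)$. Split $\mathcal B$ into cells within which $F$ and $w$ vary by at most $\zeta$. The number of cells can be bounded in terms of $r$ and $t_0$ alone.

Suppose that a cell has a member with values $F_*,w_*$ and defect at least $t^2/4$, where $t\ge t_0$. Every member of this cell satisfies
\[
(U_0-vw_*^T)^T(U_0-vw_*^T)+\delta^2\Sigma^{-1}\preceq F_*-w_*w_*^T+3\zeta I=:F' .
\]
So the cell lies in $\mathcal B(m+vw_*^TB,\,BF'B)$. Moreover $\det F'\le e^{\tr F'-r}\le e^{-t^2/8}$. Comparing scores, the cell has at most $2e^{-Nt^2/(8\ell)}|\mathcal B|$ members. Hence the fraction of $\mathcal B$ with defect at least $t^2/4$ is $O(e^{-Nt^2/(8\ell)})$, uniformly in $v$ and $t\ge t_0$.

Let $\mathcal W'$ consist of the members of $\mathcal B$ with $\tr(I-F)\le t_0^2$. It contains at least half of $\mathcal B$. For $W$ uniform on $\mathcal W'$, draw a uniformly random frame $U_1$ orthogonal to the columns of $U_0$, and set
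\[
U=U_0+U_1(I-U_0^TU_0)^{1/2}.
\]
This is a frame, and
\[
\|W-m-UB\|^2=\|B(I-F)B+\delta^2I\|\le t_0^2\alpha^{4r}+\delta^2\le2\delta^2 .
\]
Finally, $|U^Tv|\le|w|+|U_1^Tv|$, and $\Prob(|U_1^Tv|\ge t/2)\le2re^{-(N-r)t^2/(8r)}$. Together with the bound on defects, this gives (\ref{diffuse}) for large $N$.
\end{proof}

We next smooth the output of a block. With $\xi_1,\dots,\xi_r$ independent and uniform on $[-1,1]$, let
\[
\psi(z)=\Prob\Big(\prod_{a=1}^r(z_a+\alpha^{-3}\xi_a)<0\Big),\qquad z\in\R^r .
\]
This function is $C\alpha^3$-Lipschitz. The centre $m$ will depend on the inputs, so we list in advance all possible values of its fields $Xm$. An \emph{entry} of the list consists of:
\begin{itemize}
\item signs $s_\mu=\pm1$;
\item a matrix with rows $z_\mu\in\R^r$, from a fixed $\alpha^{-4}\sqrt P$-net of the Frobenius ball of radius $\alpha^{2r+1}\sqrt P$;
\item thresholds $\theta\in(\delta\mathbb Z\cap[-N,N])^r$;
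\item a matrix $\tilde B$ from a fixed $\delta$-net of the symmetric matrices between $\delta I$ and $\alpha^{2r}I$.
\end{itemize}
The list is nonrandom and has at most $e^{KN}$ entries, where $K$ depends only on $\alpha$ and $r$. For an entry define
\begin{gather*}
\psi_\mu(z)=\psi(z_\mu-\theta+\tilde Bz),\qquad p_\mu=\E\psi_\mu(Z),\qquad n_\mu=p_\mu(1-p_\mu),\\
\Psi_T(U)=\sum_{\mu\in T}s_\mu\psi_\mu(U^Tx_\mu),\qquad \bar\Psi_T=\sum_{\mu\in T}s_\mu p_\mu,\qquad n_T=\sum_{\mu\in T}n_\mu .
\end{gather*}
We omit $T$ when it is the whole training set. The number $n$ measures how many outputs the centre leaves undecided. Each $\psi_\mu$ is $\alpha^{2r+4}$-Lipschitz.

\begin{lemma}\label{lem.improve}
There is $t_0>0$, depending only on $\alpha$ and $r$, such that w.h.p.\ the following hold for every entry and every diffuse $\pi$.

(a) $\pi(\Psi-\bar\Psi\le\Delta)\ge1/2$, where $\Delta=C(\sqrt{nN\ell}+N\ell)$.

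(b) If $n\ge N\ell^4$, then $\displaystyle\max_U\Psi(U)\ge\min_{{\rm supp}\,\pi}\Psi+c\,\ell^{-2}\sqrt{nN}-CN$.
\end{lemma}

\begin{proof}
(a) Fix an integer $M>K$. For fixed mutually orthogonal frames $U_1,\dots,U_M$, the sum $\sum_a(\Psi(U_a)-\bar\Psi)$ has $MP$ independent centred terms. They are bounded by $1$ and have total variance at most $Mn$.

By (F1), moving a frame by $\alpha^{-2r-6}$ in $\|\cdot\|_F$ changes $\Psi$ by at most $N$. The orthogonal tuples have a net of this precision in each frame, of size at most $e^{C_1MN\ell}$. If the constant in $\Delta$ is large, Bernstein's inequality bounds by $e^{-(C_1+1)MN\ell}$ the probability that the sum exceeds $M\Delta/2$ at a given point of the net. So w.h.p.\ the sum is at most $M(\Delta/2+N)$ for all entries and all orthogonal tuples.

Suppose that (a) fails. By (\ref{diffuse}) we can choose successively $M$ frames with $\Psi-\bar\Psi>\Delta$ and $\|U_a^TU_b\|_F\le\sqrt r\,t_0$ for $a\ne b$. For small $t_0$, orthogonalizing them changes each $\Psi(U_a)$ by at most $N$. This is a contradiction, since $\Delta>4N$.

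(b) For each entry with $n\ge N\ell^4$, fix a partition of the patterns into $q=\lceil\ell^3\rceil$ groups, each with $n_T\ge n/(2q)\ge N$. This is possible because $n_\mu\le1/4$. We shall give up what $\pi$ has achieved on one group, and optimize that group anew.

\emph{The densities.} Let $\phi_\mu=s_\mu\psi_\mu$ and $u_\mu=\E[Z\phi_\mu(Z)]$. Among $[0,1]$-valued functions of mean $p_\mu=Q(t)$, a halfspace indicator has the largest first moment, so $|u_\mu|\le\gamma(t)$. Comparing a square with its circumscribed disc gives $(1-2Q(t))^2\le1-e^{-t^2}$. Hence
\[
|u_\mu|^2\le\frac2\pi\,n_\mu .
\]
Every coordinate of $\tilde BZ$ has standard deviation at least $\delta$. So $\E[\psi_\mu(1-\psi_\mu)]\le r\alpha^{-3}/\delta=r/\alpha$, and
\[
n_\mu-r/\alpha\le{\rm Var}\,\phi_\mu\le n_\mu .
\]
Choose constants $b,R$, depending only on $r$, such that $\hat Z=bZ\mathbf 1\{|Z|\le R\}$ satisfies $\E\hat ZZ^T=I$ and $\E|\hat Z-Z|^2\le1/100$. Put
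\[
\chi_\mu(Z)=\phi_\mu(Z)-\E\phi_\mu-u_\mu\cdot\hat Z .
\]
This function has no Hermite component of degree $0$ or $1$. It satisfies $|\chi_\mu|\le C$, $\E\chi_\mu^2\le Cn_\mu$ and
\[
\E[\chi_\mu\phi_\mu]\ge{\rm Var}\,\phi_\mu-|u_\mu|^2-n_\mu/10\ge n_\mu/4-r/\alpha .
\]
For $\mu$ in a group $T$ take $f_\mu=1+\beta\chi_\mu$, with $\beta=c_0\sqrt{N/(\ell n_T)}$. For small $c_0$ we have $0\le f_\mu\le2$ and $\sum_T{\rm Var}f_\mu\le N/(40r\ell)$. Moreover
\begin{equation}\label{planted}
\sum_{\mu\in T}\E[f_\mu\phi_\mu]\ge\bar\Psi_T+c\,\ell^{-2}\sqrt{nN}-CN .
\end{equation}

\emph{The second moment.} The correlation between $U^Tx_\mu$ and $U'^Tx_\mu$ acts on Hermite components of degree $i$ with norm at most $\|U^TU'\|^i$. So the product in (\ref{second}) is at most
\[
\exp\Big(\frac{N\|U^TU'\|^2}{40r\ell}\Big)\le\sum_v\exp\Big(\frac{N|U^Tv|^2}{40\ell}\Big),
\]
where $v$ runs over the columns of $U'$. Its integral under a half-diffuse measure is at most $r(e^{Nt_0^2/(40\ell)}+1)\le e^{t_0N}$. Thus, for small $t_0$, Lemma~\ref{lem.plant} applies to every half-diffuse measure, with $K+1$ in place of $K$.

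\emph{Optimizing one group.} Let $\Psi^*_{T^c}$ be the supremum, over half-diffuse $\pi'$, of the minimum of $\Psi_{T^c}$ on the support of $\pi'$. It is a continuous function of the inputs outside $T$ alone. Condition on these inputs, and choose $\pi'$ attaining the supremum to within $1$. Apply Lemma~\ref{lem.plant} and (\ref{planted}), and take a union bound. W.h.p., for all entries and all groups,
\begin{equation}\label{cavity}
\max_U\Psi(U)\ge\Psi^*_{T^c}+\bar\Psi_T+c\,\ell^{-2}\sqrt{nN}-CN .
\end{equation}

Now let $\pi$ be any diffuse measure, possibly depending on all the inputs. If $\Psi(U)-\bar\Psi\le\Delta$, then some group has $\Psi_T(U)-\bar\Psi_T\le\Delta/q$. By (a), a single group $T$ does so on a closed set of $\pi$-measure at least $1/(2q)$. Conditioning $\pi$ on this set gives a half-diffuse measure, so
\[
\Psi^*_{T^c}\ge\min_{{\rm supp}\,\pi}\Psi-\bar\Psi_T-\Delta/q .
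\]
Insert this in (\ref{cavity}). The loss $\Delta/q\le C\ell^{-5/2}\sqrt{nN}$ is less than half of $c\,\ell^{-2}\sqrt{nN}$ for large $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.few}]
Assume (F1), (F2) and the conclusions of Lemma~\ref{lem.improve}. Fix $S$ and $g$, and let $\mathcal N$ be the family to be counted. Represent each $D\in\mathcal N$ by a matrix $W=(J_1,\dots,J_r)$ and thresholds in $[-N,N]$, which is possible by (F1). Keep the largest class of members whose thresholds round to the same grid point $\theta$. This loses a factor polynomial in $N$.

Apply Lemma~\ref{lem.pin} to this class. We obtain $\mathcal N'\subset\mathcal N$ with $|\mathcal N'|\ge e^{-CN}|\mathcal N|$, matrices $m$ and $B$, and a random pair $(D,U)$. Here $D$ is uniform on $\mathcal N'$ and $U$ has a diffuse law $\pi$. Choose the entry with the signs of $S$, the thresholds $\theta$, and net points approximating $Xm$ and $B$.

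By (F1), the fields $z_\mu-\theta+\tilde BU^Tx_\mu$ differ from the true fields of the block representing $D$ by at most $C\delta\sqrt P$ in Frobenius norm. So they differ by more than $1/\alpha$ on at most $N$ patterns. By (F2), at most $CN\ell$ patterns have a true field of modulus at most $2/\alpha$. On all other patterns the smoothed output is exact, and therefore
\begin{equation}\label{approx}
\sum_\mu|\psi_\mu(U^Tx_\mu)-\mathbf 1_D(\mu)|\le CN\ell .
\end{equation}
In particular $\Psi\ge G(S)-gN-CN\ell$ on the support of $\pi$.

On the other hand, let $U'$ be any frame. By the definition of $\psi$, the sum $\sum_\mu s_\mu\psi((m+U'\tilde B)^Tx_\mu-\theta)$ is an average of gains $\Gamma_S$ of members of $\cH_r$. Replacing $Xm$ by its net point changes it by at most $CN$. Hence $\max\Psi\le G(S)+CN$.

By Lemma~\ref{lem.improve}(b), either $n<N\ell^4$ or $\ell^{-2}\sqrt{nN}\le C(g+\ell)N$. In both cases
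\[
n\le Cg^2\ell^6N .
\]

Finally, let $D_*=\{\mu:p_\mu>1/2\}$. Apply Lemma~\ref{lem.improve}(a) to the entry obtained by changing the signs to $-1$ on $D_*$ and $+1$ elsewhere. With probability at least $1/2$,
\[
\sum_\mu|\psi_\mu(U^Tx_\mu)-\mathbf 1_{D_*}(\mu)|\le\sum_\mu\min\{p_\mu,1-p_\mu\}+\Delta\le2n+\Delta .
\]
By (\ref{approx}), at least half of the members of $\mathcal N'$ lie within distance $Cg^2\ell^6N$ of $D_*$, and so within twice that distance of one another. Lemma~\ref{lem.local} bounds their number by $[\alpha^j(g\ell)^C]^N$. The same bound, with a larger $C$, follows for $|\mathcal N|$.
\end{proof}

\section{Conclusion}
\label{sec.concl}

For Gaussian inputs and random targets, we have determined to leading order the learning curve and the storage capacity of the Tilinglike Learning Algorithm with error-minimizing blocks of any fixed size $r\ge2$. The entropy of the errors falls linearly with the number of blocks. Even block sizes reach one half of the Mitchison--Durbin bound, while odd sizes waste one unit per block. The correlations between successive targets need no approximation, because both single-block estimates hold for all targets at once.

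The results concern exact minimization at zero stability, and say nothing about the time needed to train a block. The constants depend on $r$, which is kept fixed as $\alpha$ grows. To exceed the fraction one half, the block size must therefore diverge with $\alpha$. How fast it must do so remains open.

\end{document}
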